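# Sharp Nonergodic Convergence Rates of Linearized Primal-Dual Methods for Total Variation Regularization on a Fixed Finite Element Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Yuan proposed a linearized primal-dual method and a relaxed version of it for total variation regularized linear inverse problems discretized by finite elements. They proved that the squared distance between consecutive iterates is $O(1/N)$. We show that it is $o(1/N^2)$, and that the energy error of the last iterate is $o(1/N)$. The algorithms and the step size condition are unchanged, and no injectivity, uniqueness or nondegeneracy is assumed. More precisely, on a mesh with $m\ge2$ elements, the distance between consecutive iterates and the energy error are $O(N^{-1-\theta})$ with $\theta=1/(2^m-2)$. The constants depend on the discrete problem, the parameters and the initial point. For every $m\ge2$ we construct a problem on $m$ triangles for which these orders are attained in the worst case over a ball of initial points.

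**Keywords:** Linear inverse problem, Primal-dual method, Total variation, Finite element, Last iterate, Error bound, Convergence rate

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d=1,2$, be a bounded interval or polygonal Lipschitz domain. We are interested in the possibly ill-posed equation

$$Au=g,\tag{1.1}$$

where $A:L^r(\Omega)\to L^2(\Omega)$ is bounded and linear and $g\in L^2(\Omega)$. When $u$ is expected to have jumps, a standard remedy is to minimize

$$E(u):=\tfrac12\|Au-g\|^2+\alpha\int_\Omega|Du|,\qquad\alpha>0.\tag{1.2}$$

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$ product and norm.

We use the discretization of [1, 20]. Fix a regular triangulation of $\Omega$ with $m$ elements. Let $U$ be the space of continuous piecewise affine functions, $P$ the space of piecewise constant vector fields, and $B:=\{p\in P:|p_T|\le1\text{ for every element }T\}$. Minimizing $E$ over $U$ amounts to the saddle-point problem

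$$E^*:=\min_{u\in U}\max_{p\in B}\Big\{\mathcal E(u,p):=\tfrac12\|Au-g\|^2+\alpha(\nabla u,p)\Big\}.\tag{1.3}$$

Tian and Yuan [20] solve (1.3) by the primal-dual method of [5] with a linearized data-fidelity term and a relaxation factor $\rho\in(0,2)$; see also [6, 21]. Under the step size condition (2.1) below, they prove convergence of the iterates $\mu^n=(u^n,p^n)$ and an $O(1/N)$ rate for their averages. For the iterates themselves, [20, Theorem 4.5] gives

$$\|\mu^N-\mu^{N+1}\|_M^2\le\frac{\rho}{2-\rho}\,\frac{\|\mu^0-\mu^*\|_M^2}{N+1},\tag{1.4}$$

where $\mu^*$ is any saddle point and $M$ is the operator in (2.3). The general theory of splitting methods improves the order in (1.4) only to $o(1/N)$, and gives $o(1/\sqrt N)$ for the energy error of the last iterate [7].

We show that for problem (1.3) both exponents can be more than doubled. Assume only (2.1) and $\rho\in(0,2)$. To the limit $\mu^*$ of the iterates we attach an integer $k\in\{0,\dots,m-1\}$, its singularity degree. If $k=0$, convergence is linear. If $k\ge1$, then with $\theta_k:=1/(2^{k+1}-2)$,

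$$\|\mu^N-\mu^{N+1}\|_M^2=O(N^{-2-2\theta_k}),\qquad E(u^N)-E^*=O(N^{-1-\theta_k}),\qquad\|\mu^N-\mu^*\|_M=O(N^{-\theta_k}).\tag{1.5}$$

For each $k\ge1$ there is a two-dimensional problem on which these orders are attained in the worst case over a ball of initial points. The operator $A$ may have a kernel, and neither the primal nor the dual solution need be unique. Unlike the constant in (1.4), the constants in (1.5) depend on the discrete problem and on $\mu^*$. We claim no uniformity under mesh refinement.

The argument is as follows. The set of primal solutions is always a polyhedron, which makes the squared distances of the primal iterates to it summable. Interpolating between these distances and the second differences of the iterates controls the primal increments. The growth of $\mathcal E$ along the iteration then transfers this control to the dual increments.

Section 2 recalls the algorithms and discusses earlier rates. Section 3 contains two error bounds for (1.3). The convergence rates are proved in Section 4 and their sharpness in Section 5. Section 6 concludes.

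## 2 Algorithms

From now on $A$ is restricted to $U$, $A^*$ is the adjoint of this restriction, and $-\operatorname{div}:P\to U$ is the adjoint of $\nabla:U\to P$.

### 2.1 The Linearized Primal-Dual Methods

The following is Algorithm 2 of [20]. Their Algorithm 1 is the case $\rho=1$.

**Algorithm.** Choose $\mu^0\in U\times P$, $\rho\in(0,2)$ and $\tau,\sigma>0$ with

$$\Big(\frac1\tau-\|A\|^2\Big)\frac\sigma\tau>\alpha^2\|\nabla\|^2.\tag{2.1}$$

For $n=0,1,\dots$ compute $\bar\mu^n=(\bar u^n,\bar p^n)$ and $\mu^{n+1}$ by

$$\begin{aligned}
\bar u^n&=u^n-\tau\big(A^*(Au^n-g)-\alpha\operatorname{div}p^n\big),\\
\bar p^n&=\operatorname{Proj}_B\big(p^n+(\alpha\tau/\sigma)\nabla(2\bar u^n-u^n)\big),\\
\mu^{n+1}&=(1-\rho)\mu^n+\rho\bar\mu^n.
\end{aligned}\tag{2.2}$$

### 2.2 The Proximal Point Form

The normal cone of $B$ at $p\in B$ is
$$\mathcal N(p)=\{\xi\in P:\xi_T\cdot p_T=|\xi_T|\text{ for all }T\}.$$
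On $U\times B$, the operator
$$\mathcal F(u,p):=\big(A^*(Au-g)-\alpha\operatorname{div}p,\ -\alpha\nabla u+\mathcal N(p)\big)$$
is monotone and has a closed graph. Its zeros are the saddle points of (1.3), and they form a product $U^*\times P^*$ in which $U^*$ is the set of minimizers of $E$ in $U$. A minimizer exists, since $E$ is coercive on $U$ if $A1\ne0$, and is otherwise invariant under adding constants and coercive modulo constants. Hence saddle points exist [20, Lemma 2.1].

Condition (2.1) makes

$$M:=\begin{pmatrix}X&\alpha\operatorname{div}\\-\alpha\nabla&\frac\sigma\tau I\end{pmatrix},\qquad X:=\frac1\tau I-A^*A,\tag{2.3}$$

symmetric positive definite. We write $\|\mu\|_M^2=(M\mu,\mu)$ and set
$$e^n:=\mu^n-\bar\mu^n,\qquad\zeta^n=(\zeta^n_u,\zeta^n_p):=Me^n.$$
As observed in [13, 20], the first two lines of (2.2) say that $\zeta^n\in\mathcal F(\bar\mu^n)$. That is,

$$\zeta_u^n=A^*(A\bar u^n-g)-\alpha\operatorname{div}\bar p^n,\qquad\zeta_p^n=\xi^n-\alpha\nabla\bar u^n,\qquad\xi^n\in\mathcal N(\bar p^n).\tag{2.4}$$

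Consequently, for all $v\in U$ and $q\in B$,

$$\mathcal E(v,\bar p^n)-\mathcal E(\bar\mu^n)\ge(\zeta_u^n,v-\bar u^n),\qquad\mathcal E(\bar\mu^n)-\mathcal E(\bar u^n,q)\ge(\zeta^n_p,q-\bar p^n).\tag{2.5}$$

### 2.3 Comparison with Earlier Results

The order in (1.4) is optimal for general proximal point iterations [12]; see [8] for related lower bounds for splitting methods. Faster rates are known under additional structure.

First, the squared residual is $O(1/N^2)$ when the monotone operator is a subdifferential [4], which $\mathcal F$ is not. Comparable results hold for Douglas–Rachford splitting with a smooth term [9, 18]. For the dual of (1.3), smoothness corresponds to injectivity of $A$ on $U$.

Second, primal-dual methods converge linearly on piecewise linear-quadratic problems [16], which include (1.3) for $d=1$. They converge locally linearly under nondegeneracy conditions [17]. The recent paper [15] proves local linear convergence for semidefinite programs and also analyzes an example with sublinear convergence. Our case $k=0$ belongs to this line of work and is included for completeness.

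Third, a Hölder error bound of exponent $\gamma<1$ for the fixed-point residual gives the order $N^{-\gamma/(2-2\gamma)}$ for the iterates [2]. On the examples of Section 5, this yields at most half of the true exponent (Remark 5.1).

To our knowledge, neither an $O(1/N^2)$ bound in (1.4) for every instance of (1.3) nor the exponents in (1.5) were known.

## 3 Error Bounds for the Finite Element Problem

In this section $\mu^*=(u^*,p^*)$ is a fixed saddle point. The first lemma rests on the fact that the normal cones of a Euclidean ball are polyhedral. This has been exploited before for group-sparse regularization; see [23] and the related growth results in [11].

**Lemma 3.1.** *All $u\in U^*$ satisfy $Au=Au^*$. For each $K>0$ there is $C$ such that, for all $u\in U$ and all $\xi\in P$ with $\|\xi\|\le K$,*
$$\operatorname{dist}(u,U^*)^2\le C\Big(\|A(u-u^*)\|^2+\|\alpha\nabla u-\xi\|^2+\int_\Omega(|\xi|-\xi\cdot p^*)\,dx\Big).$$

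*Proof.* From $0\in\mathcal F(\mu^*)$ we obtain

$$E(u)-E^*=\tfrac12\|A(u-u^*)\|^2+\alpha\int_\Omega(|\nabla u|-\nabla u\cdot p^*)\,dx.\tag{3.1}$$

Hence $U^*=\{u:Au=Au^*,\ \nabla u\in\mathcal N(p^*)\}$. The cone $\mathcal N(p^*)$ is a product whose factors are $\{0\}$ if $|p_T^*|<1$ and the ray $\mathbb R_+p_T^*$ if $|p^*_T|=1$. So $U^*$ is a polyhedron. Hoffman's theorem [14] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus
$$\operatorname{dist}(u,U^*)\le C\big(\|A(u-u^*)\|+\|\alpha\nabla u-\xi\|+\operatorname{dist}(\xi,\mathcal N(p^*))\big).$$
We bound the last term element by element. If $|p_T^*|=1$, then
$$\big|\xi_T-|\xi_T|p_T^*\big|^2=2|\xi_T|\,(|\xi_T|-\xi_T\cdot p_T^*).$$
If $|p_T^*|<1$, then $|\xi_T|^2\le(1-|p_T^*|)^{-1}|\xi_T|\,(|\xi_T|-\xi_T\cdot p_T^*)$. Since $\xi$ is bounded, the claim follows. □

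The dual solution set need not be polyhedral. We measure its degeneracy by facial reduction [3].

**Definition 3.1.** Define subspaces $L_0\supset L_1\supset\cdots$ of $P$ by
$$\begin{aligned}
L_0&:=\{q\in P:\operatorname{div}q=0,\text{ and }q_T=0\text{ whenever }\nabla u^*|_T\ne0\},\\
L_{j+1}&:=\{q\in L_j:q_T=0\text{ whenever }\xi_T\ne0\text{ for some }\xi\in\mathcal N(p^*)\cap L_j^\perp\}.
\end{aligned}$$
The *singularity degree* of $\mu^*$ is the least $k\ge0$ with $L_{k+1}=L_k$.

The next lemma adapts the error bounds of Wang and Pang [22] and Sturm [19] to this definition.

**Lemma 3.2.** *We have $k\le m-1$, and $k=0$ if $d=1$. There is $C$ such that*

$$\operatorname{dist}(p,P^*)\le C\operatorname{dist}(p-p^*,L_0)^{1/2^k}\qquad\text{for all }p\in B.\tag{3.2}$$

*Proof.* Let $\mathcal G_j$ be the set of elements on which some member of $L_j$ is nonzero. By definition, $\mathcal G_{j+1}\subsetneq\mathcal G_j$ for $j<k$. A nonzero field $q$ supported on a single element $T$ is not divergence-free, as one sees by testing with $v(x)=q_T\cdot x$. So if $k\ge1$, then $\#\mathcal G_{k-1}\ge2$ and $m\ge\#\mathcal G_0\ge k+1$. If $d=1$, then $\nabla$ is onto, so $L_0=\{0\}$ and $k=0$.

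Let $j<k$. Choose $\xi\in\mathcal N(p^*)\cap L_j^\perp$ whose support contains those of all other members of this cone; a finite sum of members has this property. Where $\xi_T\ne0$ we have $p_T^*=\xi_T/|\xi_T|$, and hence $|p_T-p^*_T|^2\le2(1-p_T\cdot p_T^*)$ for $p\in B$. It follows that
$$\int_\Omega|\xi|\,|p-p^*|^2dx\le2(\xi,p^*-p)\le2\|\xi\|\operatorname{dist}(p-p^*,L_j).$$
The seminorm $q\mapsto\operatorname{dist}(q,L_j)+\sum_{\xi_T\ne0}|q_T|$ has kernel $L_{j+1}$, so it is equivalent to $\operatorname{dist}(\cdot,L_{j+1})$. Since $B$ is bounded,
$$\operatorname{dist}(p-p^*,L_{j+1})\le C\operatorname{dist}(p-p^*,L_j)^{1/2}.$$

It remains to prove $\operatorname{dist}(p,P^*)\le C\varepsilon$, where $\varepsilon:=\operatorname{dist}(p-p^*,L_k)$. This is clear if $L_k=\{0\}$. Otherwise we claim that there are $q^\circ\in L_k$ and $\eta>0$ with $|p_T^*+q^\circ_T|\le1-\eta$ for all $T\in\mathcal G_k$.

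Suppose not. In the space of fields supported on $\mathcal G_k$, the subspace $L_k$ is then disjoint from the nonempty open convex set $\{q:|p^*_T+q_T|<1\text{ for }T\in\mathcal G_k\}$. Separation gives a nonzero $\xi\in\mathcal N(p^*)\cap L_k^\perp$ supported on $\mathcal G_k$. This contradicts $L_{k+1}=L_k$ and proves the claim.

Let $q$ be the projection of $p-p^*$ onto $L_k$, so that $|p_T^*+q_T|\le1+C_0\varepsilon$ for all $T$. With $s:=C_0\varepsilon/(\eta+C_0\varepsilon)$, the field $p':=p^*+(1-s)q+sq^\circ$ belongs to $B$ and satisfies $\|p-p'\|\le C\varepsilon$. Since $p'-p^*\in L_0$, we have $0\in\mathcal F(u^*,p')$, that is, $p'\in P^*$. □

**Remark 3.1.** Suppose that some $p^\circ\in P^*$ satisfies $|p^\circ_T|<1$ wherever $\nabla u^*|_T=0$. Then $k=0$. Indeed, $p^\circ-p^*\in L_0$, so every $\xi\in\mathcal N(p^*)\cap L_0^\perp$ satisfies $(\xi,p^\circ)=\int_\Omega|\xi|\,dx$ and vanishes on those elements.

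By [10], for a convex function $f$ on a Euclidean space and almost every $b$, each minimizer $u$ of $f-(b,\cdot)$ satisfies $b\in\operatorname{ri}\partial f(u)$. For $f(u)=\frac12\|Au\|^2+\alpha\int_\Omega|\nabla u|\,dx$ and $b=A^*g$, this inclusion provides such a $p^\circ$, because linear maps commute with relative interiors. So if $A$ is injective on $U$, then $k=0$ for almost every value of $A^*g$. The results below do not use this remark.

## 4 Convergence Analysis

Fix a saddle point $\mu^*$ and $R>0$, and consider any initial point with $\|\mu^0-\mu^*\|_M\le R$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the mesh, $A$, $g$, $\alpha$, $\tau$, $\sigma$, $\rho$, $\mu^*$ and $R$. Set
$$D_n:=\|\mu^n-\mu^*\|_M,\qquad r_n:=\|e^n\|_M,\qquad s_n:=\|e^{n+1}-e^n\|_M,\qquad G_n:=(\zeta^n,\bar\mu^n-\mu^*).$$
Note that $\|\mu^n-\mu^{n+1}\|_M=\rho r_n$. From (2.4) and $0\in\mathcal F(\mu^*)$,

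$$G_n=\|A(\bar u^n-u^*)\|^2+\int_\Omega(|\xi^n|-\xi^n\cdot p^*)\,dx+\alpha(\nabla u^*,p^*-\bar p^n),\tag{4.1}$$

and each of the three terms is nonnegative.

### 4.1 Global Convergence

The first lemma is essentially [20, Theorems 4.1 and 4.2 and Lemma 4.1]. We repeat the short proof because we need the terms $G_n$ and $s_n^2$, which are discarded there.

**Lemma 4.1.** *For all $n\ge0$,*

$$D_n^2-D_{n+1}^2=\rho(2-\rho)r_n^2+2\rho G_n,\qquad r_n^2-r_{n+1}^2\ge\frac{2-\rho}\rho s_n^2.\tag{4.2}$$

*Moreover, $\mu^n$ converges to a saddle point.*

*Proof.* The identity follows by expanding $\|\mu^n-\mu^*-\rho e^n\|_M^2$. Next, (2.2) gives

$$\delta^n=(\delta_u^n,\delta_p^n):=\bar\mu^{n+1}-\bar\mu^n=-\rho e^n+(e^n-e^{n+1}).\tag{4.3}$$

Monotonicity gives $(\zeta^{n+1}-\zeta^n,\delta^n)\ge0$, that is, $\rho\,(M(e^n-e^{n+1}),e^n)\ge s_n^2$. Since $r_n^2-r_{n+1}^2=2(M(e^n-e^{n+1}),e^n)-s_n^2$, the inequality follows.

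Finally, $\{\mu^n\}$ is bounded and $r_n\to0$, so every cluster point is a zero of $\mathcal F$. The distance to such a point is nonincreasing, so the whole sequence converges. □

In particular, $D_n$ and $r_n$ are nonincreasing, $r_n+\|\bar\mu^n-\mu^*\|\lesssim D_n$, and $\|\xi^n\|\lesssim1$. Lemma 3.1 with $\xi=\xi^n$, together with (2.4) and (4.1), yields

$$\operatorname{dist}(\bar u^n,U^*)^2\lesssim G_n+r_n^2.\tag{4.4}$$

Summing (4.2), we therefore have, for every $N\ge0$,

$$\sum_{n\ge N}\operatorname{dist}(\bar u^n,U^*)^2\lesssim D_N^2,\qquad\sum_{n\ge N}s_n^2\lesssim r_N^2\lesssim r_ND_N.\tag{4.5}$$

We also record three consequences of (4.3):

$$\|M\delta^n+\rho\zeta^n\|+\|M\delta^n+\rho\zeta^{n+1}\|\lesssim s_n,\qquad\|\delta^{n+1}-\delta^n\|\lesssim s_n+s_{n+1},\qquad\|\delta^n\|\lesssim r_n.\tag{4.6}$$

### 4.2 Convergence Rate

We shall use the following elementary fact. If $x_n\ge0$ and $c,\gamma>0$, then

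$$x_{n+1}\le x_n-cx_n^{1+\gamma}\ \text{ for all }n\ge0\quad\Longrightarrow\quad x_n\le(c\gamma n)^{-1/\gamma}\ \text{ for all }n\ge1.\tag{4.7}$$

Indeed, as long as the terms are positive, convexity of $x^{-\gamma}$ gives $x_{n+1}^{-\gamma}\ge x_n^{-\gamma}+c\gamma$.

#### 4.2.1 A Nonergodic Rate for Every Problem

The bound (1.4) comes from $\sum_{n\ge N}r_n^2\lesssim D_N^2$. Our aim is to replace one factor $D_N$ by $r_N$. We begin with the primal increments.

**Lemma 4.2.** *For every $N\ge0$, we have $\sum_{n\ge N}\|\delta_u^n\|^2\lesssim r_ND_N$.*

*Proof.* Let $V:=\operatorname{span}(U^*-u^*)$, and let $\Pi$ be the projection onto $V$ that is orthogonal for the product $(X\cdot,\cdot)$.

*The component transversal to $V$.* Put $y^n:=(I-\Pi)(\bar u^n-u^*)$ and $w^n:=y^{n+1}-y^n=(I-\Pi)\delta_u^n$. Since $U^*\subset u^*+V$, we have $\|y^n\|\lesssim\operatorname{dist}(\bar u^n,U^*)\to0$. Summation by parts, (4.6) and (4.5) give
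$$\begin{aligned}
\sum_{n\ge N}\|w^n\|^2&=-(w^N,y^N)-\sum_{n\ge N}(w^{n+1}-w^n,y^{n+1})\\
&\lesssim r_ND_N+\Big(\sum_{n\ge N}s_n^2\Big)^{1/2}\Big(\sum_{n\ge N}\|y^n\|^2\Big)^{1/2}\lesssim r_ND_N.
\end{aligned}$$

*The component in $V$.* Fix $\hat u$ in the relative interior of $U^*$, and $\eta>0$ such that $\hat u\pm\eta v\in U^*$ for all $v\in V$ with $\|v\|\le1$. Then $\hat\mu:=(\hat u,p^*)$ is a saddle point. Let $\hat G_n:=(\zeta^n,\bar\mu^n-\hat\mu)\ge0$. Applying (4.2) to $\hat\mu$, we find for $K>N$ that
$$2\rho\sum_{n=N}^{K-1}\hat G_n\le\|\mu^N-\hat\mu\|_M^2-\|\mu^K-\hat\mu\|_M^2\le2\|\mu^0-\hat\mu\|_M\,\|\mu^N-\mu^K\|_M.$$
Since $\|\mu^N-\mu^K\|_M\le2D_N$, it follows that

$$\sum_{n\ge N}\hat G_n\lesssim D_N.\tag{4.8}$$

Let $v\in V$ with $\|v\|\le1$. Lemma 3.1 gives $Av=0$. Hence $\alpha(\nabla v,p^*)=-(Au^*-g,Av)=0$, and by (2.4),

$$(\zeta_u^n,v)=\alpha(\nabla v,\bar p^n-p^*).\tag{4.9}$$

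Because $\nabla(\hat u\pm\eta v)\in\mathcal N(p^*)$, we have $(\nabla(\hat u\pm\eta v),p^*-\bar p^n)\ge0$. With (4.1) for $\hat\mu$, this implies
$$\eta\,|(\zeta_u^n,v)|\le\alpha(\nabla\hat u,p^*-\bar p^n)\le\hat G_n.$$
Also $|(\zeta^n_u,v)|\lesssim r_n$, so $|(\zeta_u^n,v)|^2\lesssim r_n\hat G_n$. By (2.3) and (4.9),
$$(X\delta_u^n,v)=\big((M\delta^n)_u,v\big)+\alpha(\nabla v,\delta_p^n)=\big((M\delta^n)_u,v\big)+(\zeta_u^{n+1}-\zeta_u^n,v).$$
Thus (4.6) gives $|(X\delta^n_u,v)|\lesssim|(\zeta_u^n,v)|+s_n$. Taking the supremum over $v$,
$$\|\Pi\delta_u^n\|^2\lesssim r_N\hat G_n+s_n^2\qquad\text{for }n\ge N.$$
Summing and using (4.8) and (4.5) completes the proof. □

**Lemma 4.3.** *For every $N\ge0$, we have $\sum_{n\ge N}r_n^2\lesssim r_ND_N$. Moreover,*

$$0\le E(u^N)-E^*\lesssim r_N.\tag{4.10}$$

*Proof.* Let $\ell_n:=\mathcal E(\bar\mu^n)-E^*$. Since $\mathcal E(u^*,\bar p^n)\le E^*\le\mathcal E(\bar u^n,p^*)$, the inequalities (2.5) give
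$$(\zeta_p^n,p^*-\bar p^n)\le\ell_n\le(\zeta_u^n,\bar u^n-u^*).$$
Hence $|\ell_n|\lesssim r_nD_n$, and in particular $\ell_n\to0$.

Apply the first inequality of (2.5) at step $n$ with $v=\bar u^{n+1}$, and the second at step $n+1$ with $q=\bar p^n$. Their sum is
$$\ell_{n+1}-\ell_n\ge(\zeta_u^n,\delta_u^n)-(\zeta_p^{n+1},\delta_p^n).$$
We multiply by $\rho$ and use (4.6). The off-diagonal blocks of $M$ cancel:
$$\begin{aligned}
\rho(\ell_{n+1}-\ell_n)&\ge\big((M\delta^n)_p,\delta_p^n\big)-\big((M\delta^n)_u,\delta_u^n\big)-Cs_n\|\delta^n\|\\
&=\frac\sigma\tau\|\delta_p^n\|^2-(X\delta_u^n,\delta_u^n)-Cs_n\|\delta^n\|\\
&\ge\frac\sigma{2\tau}\|\delta_p^n\|^2-C'\big(\|\delta_u^n\|^2+s_n^2\big).
\end{aligned}$$
Summing over $n\ge N$ and using Lemma 4.2 and (4.5), we get $\sum_{n\ge N}\|\delta_p^n\|^2\lesssim r_ND_N$. By (4.3), $r_n\lesssim\|\delta^n\|+s_n$, and the first assertion follows.

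Choose $q\in B$ with $E(\bar u^N)=\mathcal E(\bar u^N,q)$. By (2.5),
$$E(\bar u^N)-E^*\le\ell_N+(\zeta_p^N,\bar p^N-q)\lesssim r_N.$$
As $E$ is Lipschitz on bounded subsets of $U$ and $\|u^N-\bar u^N\|\lesssim r_N$, we obtain (4.10). □

**Theorem 4.1 (Convergence rate in a nonergodic sense).** *Let (2.1) hold and $\rho\in(0,2)$. For every saddle point $\mu^*$ of (1.3) and every $R>0$ there is a constant $C$, depending also on the discrete problem and the parameters, with the following property. If $\|\mu^0-\mu^*\|_M\le R$, then for all $N\ge1$,*

$$\|\mu^N-\mu^{N+1}\|_M+E(u^N)-E^*\le\frac CN\,\|\mu^{\lfloor N/3\rfloor}-\mu^*\|_M\le\frac CN\,\|\mu^0-\mu^*\|_M.\tag{4.11}$$

*In particular, for every initial point,*
$$\|\mu^N-\mu^{N+1}\|_M^2=o(1/N^2)\qquad\text{and}\qquad E(u^N)-E^*=o(1/N).$$

*Proof.* By (4.10), it suffices to bound $r_N$. For $N\le2$ we use $r_N\lesssim D_0$. Let $N\ge3$ and $j:=\lfloor N/3\rfloor$. We may assume $D_j>0$, since otherwise $r_N=0$.

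Put $S_n:=\sum_{i\ge n}r_i^2$. Lemma 4.3 gives $S_n\le Cr_nD_j$ for $n\ge j$, and hence
$$S_{n+1}=S_n-r_n^2\le S_n-(CD_j)^{-2}S_n^2.$$
By (4.7), $S_{2j}\le C^2D_j^2/j$. Since $r_n$ is nonincreasing, $jr_{3j}^2\le S_{2j}$. Therefore $r_N\le r_{3j}\le CD_j/j$, which proves (4.11). For the last assertion, take $\mu^*=\lim\mu^n$. □

#### 4.2.2 The Exact Exponents

We now bound the distance on the right side of (4.11).

**Theorem 4.2 (Rates in terms of the singularity degree).** *Let (2.1) hold and $\rho\in(0,2)$. Let $\mu^*=\lim\mu^n$ have singularity degree $k$, and let $\|\mu^0-\mu^*\|_M\le R$. If $k\ge1$ and $\theta_k=1/(2^{k+1}-2)$, then for all $N\ge1$,*

$$\begin{aligned}
\|\mu^N-\mu^{N+1}\|_M&\le CN^{-1-\theta_k},&\qquad E(u^N)-E^*&\le CN^{-1-\theta_k},\\
\|\mu^N-\mu^*\|_M&\le CN^{-\theta_k},&\operatorname{dist}(u^N,U^*)&\le CN^{-1/2-\theta_k}.
\end{aligned}\tag{4.12}$$

*If $k=0$, these four quantities are at most $C\kappa^N$ for some $\kappa\in(0,1)$. The constants depend only on the discrete problem, the parameters, $\mu^*$ and $R$.*

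*In particular, on every mesh with $m\ge2$ elements, (4.12) holds with $1/(2^m-2)$ in place of $\theta_k$.*

*Proof.* Let $\varepsilon_n:=(G_n+r_n^2)^{1/2}\lesssim1$. By (2.4),

$$\alpha\operatorname{div}(\bar p^n-p^*)=A^*A(\bar u^n-u^*)-\zeta_u^n,\tag{4.13}$$

so (4.1) gives $\|\operatorname{div}(\bar p^n-p^*)\|\lesssim\varepsilon_n$. On an element where $\nabla u^*\ne0$ we have $p^*=\nabla u^*/|\nabla u^*|$. There the last term of (4.1) gives
$$|\bar p_T^n-p_T^*|^2\le2(1-\bar p^n_T\cdot p_T^*)\lesssim G_n.$$
These are exactly the linear conditions that define $L_0$, so $\operatorname{dist}(\bar p^n-p^*,L_0)\lesssim\varepsilon_n$. By Lemma 3.2, (4.4) and $r_n\le\varepsilon_n$,
$$\operatorname{dist}(\mu^n,U^*\times P^*)\lesssim\varepsilon_n^{1/2^k}.$$

For any saddle point $\nu$, Lemma 4.1 gives $\|\mu^*-\nu\|_M\le\|\mu^n-\nu\|_M$, because $\mu^*$ is the limit. Thus $D_n\le2\|\mu^n-\nu\|_M$, and so $D_n\lesssim\varepsilon_n^{1/2^k}$. Inserting this into (4.2), we find $c\in(0,1)$ with
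$$D_{n+1}^2\le D_n^2-c\,(D_n^2)^{2^k}.$$

If $k=0$, then $D_n$ decays geometrically, and all four quantities are $\lesssim D_N$. If $k\ge1$, then (4.7) with $\gamma=2^k-1$ gives $D_N\lesssim N^{-\theta_k}$. Theorem 4.1 now yields the first line of (4.12). Finally, (4.4) gives
$$\operatorname{dist}(u^N,U^*)^2\lesssim G_N+r_N^2\lesssim r_ND_N\lesssim N^{-1-2\theta_k}.$$
The last assertion follows from $k\le m-1$. □

**Remark 4.1.** It follows that $\sum_n\|\mu^{n+1}-\mu^n\|_M<\infty$, so the path of the iterates always has finite length. The proofs use only (2.4) and the symmetry and positive definiteness of $M$, not the formula for $X$. They therefore also cover the method without linearization, where $X=I/\tau$, whenever $\alpha^2\tau^2\|\nabla\|^2<\sigma$.

## 5 Examples

We show that none of the exponents in (4.12) can be increased. The construction realizes a chain of quadratic inequalities, familiar from the theory of error bounds [19, 22], on a strip of triangles.

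### 5.1 A Strip of Right Triangles

**Example 5.1.** Let $m\ge2$. For $j=0,\dots,m+1$, put $z_j=(j,0)$ if $j$ is even and $z_j=(j,1)$ if $j$ is odd. The triangles
$$T_j=\operatorname{conv}\{z_{j-1},z_j,z_{j+1}\},\qquad j=1,\dots,m,$$
have area one and triangulate a convex quadrilateral $\Omega$.

Consecutive unit vectors $\omega_j:=(z_{j+1}-z_j)/\sqrt2$ are orthogonal. For $p\in P$, write $p|_{T_j}=a_j\omega_{j-1}+b_j\omega_j$. For $v\in U$, the slopes $v_j':=(v(z_{j+1})-v(z_j))/\sqrt2$, $0\le j\le m$, can take arbitrary values, and

$$(\nabla v,p)=a_1v_0'+\sum_{j=1}^{m-1}(b_j+a_{j+1})v_j'+b_mv_m'.\tag{5.1}$$

Define $p^*$ by $(a_j,b_j)=(1,0)$ for $j<m$ and $(a_m,b_m)=(0,0)$. Take $A=I$, $\alpha=1$ and $g=-\operatorname{div}p^*$.

Then $\mu^*=(0,p^*)$ is a saddle point, and $U^*=\{0\}$ by strict convexity. Let $p\in P^*$, so that $\operatorname{div}p=\operatorname{div}p^*$. By (5.1), $a_1=1$, and $|p_{T_1}|\le1$ forces $b_1=0$. This in turn determines $a_2$, and continuing along the strip gives $p=p^*$. So $\mu^*$ is the only saddle point.

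### 5.2 Lower Bounds

**Theorem 5.1 (Sharpness).** *In Example 5.1, fix any $\tau,\sigma$ satisfying (2.1), any $\rho\in(0,2)$ and any $R>0$. Put $\theta=1/(2^m-2)$. With suprema taken over $\|\mu^0-\mu^*\|_M\le R$, we have as $N\to\infty$*
$$\begin{aligned}
\sup\|\mu^N-\mu^{N+1}\|_M&\asymp N^{-1-\theta},&\qquad\sup\,(E(u^N)-E^*)&\asymp N^{-1-\theta},\\
\sup\|\mu^N-\mu^*\|_M&\asymp N^{-\theta},&\sup\operatorname{dist}(u^N,U^*)&\asymp N^{-1/2-\theta}.
\end{aligned}$$
*The singularity degree of $\mu^*$ is $m-1$.*

*Proof.* Every sequence of iterates converges to $\mu^*$, so Theorem 4.2 gives the upper bounds uniformly on the ball. Once the lower bounds are proved, the same theorem excludes $k<m-1$.

*Step 1: an initial point with a small residual.* For small $t>0$, define $p(t)\in B$ by $(a_m,b_m)=(-t,0)$, $b_{m-1}=t$ and
$$a_j=\sqrt{1-b_j^2},\qquad b_{j-1}=1-a_j\qquad(j=m-1,\dots,1),$$
where $b_0$ is an auxiliary number. Since $0\le b_{j-1}\le b_j^2$, we have $b_0\le t^{2^{m-1}}$ and $\|p(t)-p^*\|\lesssim t$. By (5.1), $(\nabla v,p(t)-p^*)=-b_0v_0'$. Thus $\varphi(p):=\frac12\|\operatorname{div}(p-p^*)\|^2$ satisfies $\varphi(p(t))\le C_0t^{2^m}$.

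Let $\Lambda:=32C_0t^{2^m-2}$, and let $p^0$ minimize $\varphi(p)+\frac\Lambda2\|p-p(t)\|^2$ over $B$. Comparison with $p(t)$ gives $\|p^0-p(t)\|\le t/4$, so $|p^0_{T_m}|\ge3t/4$. Set $u^0:=\operatorname{div}(p^0-p^*)$. Then $D_0\lesssim t$, and $\mu^0$ lies in the ball when $t$ is small.

The gradient of $\varphi$ at $p^0$ is $-\nabla u^0$, and $u^0-g-\operatorname{div}p^0=0$. The optimality condition for $p^0$ therefore reads
$$\zeta:=\big(0,\Lambda(p(t)-p^0)\big)\in\mathcal F(\mu^0).$$
Monotonicity gives $(\zeta-\zeta^0,e^0)\ge0$, that is, $r_0^2\le(\zeta,e^0)$. Hence

$$r_n\le r_0\lesssim t^{2^m-1}\qquad\text{for all }n.\tag{5.2}$$

*Step 2: the two distances.* For large $N$, take $t=c_0N^{-\theta}$. By (5.2),
$$\|p^N-p^0\|\lesssim Nt^{2^m-1}=c_0^{2^m-2}\,t.$$
Fix $c_0>0$, independent of $N$, so small that $\|p^N-p^0\|\le t/4$. Then

$$|p_{T_m}^N|\ge t/2,\tag{5.3}$$

which proves $D_N\gtrsim N^{-\theta}$.

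By (5.2) and (5.3), $\|\bar p^N-p^*\|\ge t/4$ for large $N$. Here $L_0=\ker\operatorname{div}$, so Lemma 3.2 with $k\le m-1$ and (4.13) give
$$t^{2^{m-1}}\lesssim\|\operatorname{div}(\bar p^N-p^*)\|\lesssim\|u^N\|+r_N.$$
The term $r_N$ can be absorbed, by (5.2) and $2^m-1>2^{m-1}$. Since $2^{m-1}\theta=\frac12+\theta$, we obtain $\|u^N\|\gtrsim N^{-1/2-\theta}$.

*Step 3: the energy and the residual.* For all $n$ we have $\|\bar\mu^n-\mu^*\|\lesssim t$. So for large $N$, the projection in (2.2) is never active on $T_m$, and there
$$p^{n+1}-p^n=\frac\tau\sigma\nabla\big(2u^{n+1}-(2-\rho)u^n\big).$$
Since $p^*=0$ on $T_m$, (3.1) gives $\big|\nabla v|_{T_m}\big|\le E(v)-E^*$ for every $v\in U$. Consequently,
$$|p_{T_m}^{n+1}-p_{T_m}^n|\lesssim(E(u^n)-E^*)+(E(u^{n+1})-E^*).$$

By the upper bound for $D_n$, there is an integer $J\ge2$, independent of $N$, with $|p_{T_m}^{JN}|\le t/4$. Together with (5.3), this implies
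$$t\lesssim\sum_{n=N}^{JN}(E(u^n)-E^*).$$
So $E(u^n)-E^*\gtrsim t/N=c_0N^{-1-\theta}$ for some $n\ge N$. The point $\mu^{n-N}$ lies in the ball, and the iteration started there reaches $\mu^n$ after exactly $N$ steps. This proves the lower bound for the energy. The lower bound for the residual follows from (4.10). □

**Remark 5.1.** The points of Step 1 have distance of order $t$ from $\mu^*$ and residual $O(t^{2^m-1})$. A local error bound $\|\mu^0-\mu^*\|\le Cr_0^\gamma$ therefore requires $\gamma\le1/(2^m-1)$. The resulting exponent $\gamma/(2-2\gamma)$ from Section 2.3 is at most $\theta/2$.

## 6 Conclusions

For every instance of the finite element problem (1.3), the linearized primal-dual methods of [20] have squared residual $o(1/N^2)$ and last-iterate energy error $o(1/N)$ under their original step size condition. For problems on $m\ge2$ triangles, the residual and the energy error are $O(N^{-1-1/(2^m-2)})$. This order is attained in the worst case over a ball of initial points, where the worst initial point may depend on $N$. The constants involve a Hoffman constant of the discrete problem, so (1.4) can remain the better estimate for small $N$. How these constants behave under mesh refinement is not addressed here.
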